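# Short Proofs of the Error Bounds for Sample-Level Transfer in High-Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Wang and Xu (2026) bound the $\ell_2$-error of a sample-level transfer learning estimator (SL-TL) for sparse quantile regression, first with known importance weights and then with cross-fitted ones. We derive both bounds from one proposition on weighted quantile regression. Its only uniform estimate comes from a comparison inequality whose proof takes a few lines. Convexity then gives the cone condition and the $\ell_2$-bound together, on a single sphere. We use no symmetrization, quote no contraction or concentration theorem, and need no separate analysis of the score. The density estimator is also treated directly. The rates are unchanged, and no tail condition on the errors is needed.

## 1 Introduction

With $n$ observations on $p$ covariates, $\ell_1$-penalized quantile regression estimates an $s$-sparse coefficient vector with squared error of order $s\log p/n$ (Belloni and Chernozhukov, 2011). Transfer learning seeks to enlarge $n$ by drawing on related populations. Li et al. (2022) and Zhang and Zhu (2025) select whole source datasets, whereas Zhao et al. (2026) select and reweight single observations in linear regression.

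Xing et al. (2026) carry the latter idea over to quantile regression. Their main results, Theorems 4 and 5, cover known and estimated weights. The proofs split the loss into a score and a remainder, treat the score by Bernstein's inequality, and treat the remainder by symmetrization and contraction. They localize in $\ell_1$ and then make a second pass for the $\ell_2$-error. The cross-fitted result also uses several lemmas on the selected subsets and a sup-norm theorem of Giné and Nickl (2010).

The shortest earlier method that we know for bounds of this kind is due to van de Geer (2007, 2008); see van de Geer and Müller (2012, Theorem 6.1). It localizes in $\ell_1$ by convexity and gives $\ell_1$ and prediction bounds. It relies on the contraction theorem of Ledoux and Talagrand (1991) and the concentration theorem of Massart (2000). The present proof needs neither. It has three ingredients.

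1. A centered Lipschitz process is compared directly with a linear one, by evaluating each summand at one well-chosen point (Lemma 1).
2. Part of the penalty is kept inside the supremum. The supremum is then nonnegative and has such a small mean that Markov's inequality suffices. One Euclidean sphere yields both the cone condition and the rate (Proposition 1).
3. Estimated weights only shift and slightly perturb a uniform density. The cross-fitted bound therefore follows from the same proposition, applied conditionally.

Several devices are borrowed. Rescaling by convexity is van de Geer's, and the cone argument follows Bickel et al. (2009). Replacing one summand at a time in the presence of an offset is the method of Meir and Zhang (2003), and offset suprema are used for localization by Liang et al. (2015). The point chosen in Lemma 1 is analogous to the minimax forecast of Cesa-Bianchi et al. (1997); see also Cesa-Bianchi and Shamir (2011). Khribch and Chérief-Abdellatif (2026) avoid symmetrization for sums with centered coefficients by using convex order. The estimators and the change of measure behind their weights are those of Xing et al. (2026).

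Section 2 recalls the estimators and Section 3 states the results. Complete proofs are in the Supplementary Material after the references.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and $v_H$ for the restriction of a vector $v$ to the coordinates in $H$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Methodology

### 2.1 Quantile regression models

Let $\mathcal J_0,\dots,\mathcal J_K$ be disjoint index sets of sizes $n_0,\dots,n_K$, and let $N=\sum_k n_k$. Domain $0$ is the target and the others are sources. For $i\in\mathcal J_k$,
$$Y_i=X_i^\top\beta^{(k)}+\varepsilon_i,\qquad \mathbb P(\varepsilon_i\le0)=\tau\in(0,1).$$
The vectors $X_i\in\mathbb R^p$ are deterministic, and $\Psi_n=\max_i\|X_i\|_\infty$. The errors are independent, and identically distributed within each domain. The target errors have distribution function $F_0$, and those of source $k$ have density $f_k$. The support $H_0$ of $\beta^{(0)}$ has size $s$, where $1\le s\ll p$; in particular $p\to\infty$.

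For $i\in\mathcal J_k$, put
$$\eta_i=X_i^\top(\beta^{(k)}-\beta^{(0)}),\qquad r_i=Y_i-X_i^\top\beta^{(0)}=\varepsilon_i+\eta_i.$$
The check loss and its increment are
$$\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\}),\qquad \ell(u,z)=\rho_\tau(u-z)-\rho_\tau(u).$$

### 2.2 Sample-level transfer learning

Let $A,M_1,\dots,M_K>0$, and let $g_\tau$ be the uniform density on $[-\tau A,(1-\tau)A]$. Target observations always have weight $w_i=1$. Discarded observations have weight zero.

**Scenario I: known subsets and weights.** Source $k$ contributes
$$\mathcal I_k=\{i\in\mathcal J_k:\ -\tau A\le r_i\le(1-\tau)A,\ |\eta_i|\le M_k\},$$
with weights $w_i=g_\tau(r_i)/f_k(\varepsilon_i)$. The oracle estimator $\hat\beta_{\rm ora}$ is any minimizer of
$$\frac1N\sum_i w_i\rho_\tau(Y_i-X_i^\top\beta)+\lambda_{\rm ora}\|\beta\|_1.\tag{2.1}$$

**Scenario II: estimated subsets and weights.** Split each $\mathcal J_k$ uniformly at random into three equal folds $\mathcal J_{k,1},\mathcal J_{k,2},\mathcal J_{k,3}$, independently across domains and of the errors.

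1. Compute an initial estimator $\tilde\beta^{(0)}$ from $\mathcal J_{0,1}\cup\mathcal J_{0,2}$, and $\tilde\beta^{(k)}$ from $\mathcal J_{k,1}$ for $k\ge1$. Xing et al. use the smoothed estimator of Tan et al. (2022); only Assumption 4 below will matter. For $i\in\mathcal J_k$, set $\tilde\varepsilon_i=Y_i-X_i^\top\tilde\beta^{(k)}$ and $\tilde\eta_i=X_i^\top(\tilde\beta^{(k)}-\tilde\beta^{(0)})$.
2. From $\{\tilde\varepsilon_i:i\in\mathcal J_{k,2}\}$, compute the B-spline projection density estimator $\hat f_k$ of order $r\ge2$ and resolution $j_k$, defined in Section S3.
3. Keep a source observation $i\in\mathcal J_{k,3}$ if $-\tau A\le\tilde\varepsilon_i+\tilde\eta_i\le(1-\tau)A$ and $|\tilde\eta_i|\le M_k$. Give it the weight $w_i=g_\tau(\tilde\varepsilon_i+\tilde\eta_i)/\hat f_k(\tilde\varepsilon_i)$.
4. Let $\hat\beta_1$ minimize
$$\frac3N\sum_{k=0}^K\sum_{i\in\mathcal J_{k,3}}w_i\rho_\tau(Y_i-X_i^\top\beta)+\lambda\|\beta\|_1.\tag{2.2}$$

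Rotating the folds gives $\hat\beta_2$ and $\hat\beta_3$, and $\hat\beta_{\text{SL-TL}}=(\hat\beta_1+\hat\beta_2+\hat\beta_3)/3$.

## 3 Theoretical Analysis

The quantities $K,\tau,A$ and the error laws are fixed, and the $M_k$ are bounded by a constant $\bar M$. Define
$$n_{\mathcal I}=\sum_{k=1}^K|\mathcal I_k|,\quad m=n_0+\mathbb En_{\mathcal I},\quad \rho_{\mathcal I}=\frac mN,\quad \pi_{M_k}=\frac{\mathbb E|\mathcal I_k|}{\mathbb En_{\mathcal I}},\quad h_k=\|\beta^{(k)}-\beta^{(0)}\|_1.$$
When a penalty level is prescribed with $\asymp$, the lower constant is understood to be sufficiently large, as in the original proofs.

A set $T$ of observations satisfies the restricted eigenvalue condition $\mathrm{RE}(\nu)$ if
$$\sum_{i\in T}(X_i^\top v)^2\ge\nu\|v\|_2^2\qquad\text{whenever }\|v_{H_0^c}\|_1\le3\|v_{H_0}\|_1.$$
This property passes to supersets of $T$.

### 3.1 A bound for general weights

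**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent random $W$-Lipschitz functions on $\mathbb R$, where $W>0$, with $\mathbb EZ_i(z)=0$ for every $z$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. If $V\subset\mathbb R^p$ is nonempty and compact and $G:V\to\mathbb R$ is continuous, then*
$$\mathbb E\max_{v\in V}\Big\{G(v)+\sum_iZ_i(X_i^\top v)\Big\}\le\mathbb E\max_{v\in V}\Big\{G(v)+W\sum_i\sigma_iX_i^\top v\Big\}.$$

We apply this with $G$ a negative multiple of the $\ell_1$-norm. For constants $\kappa_0,\xi_0>0$, write $\chi(z)=\kappa_0(z^2\wedge\xi_0^2)$.

**Proposition 1.** *Let $p\ge2$, let $T$ be a fixed index set, and let $(w_i,r_i)$, $i\in T$, be any independent pairs with $0\le w_i\le W$. Put $L(v)=\sum_{i\in T}w_i\ell(r_i,X_i^\top v)$. Suppose that $\mu,\nu,R>0$ satisfy:*

*(a) $\mathbb EL(v)\ge\sum_{i\in T}\chi(X_i^\top v)-\mu\|v\|_1$ whenever $\|v\|_2=R$;*

*(b) $T$ satisfies $\mathrm{RE}(\nu)$;*

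*(c) $\mu\ge2W\Psi_n\sqrt{|T|\log p}$ and $\dfrac{9\mu\sqrt s}{\kappa_0\nu}<R\le\dfrac{\xi_0}{4\Psi_n\sqrt s}$.*

*Then, with probability at least $1-1/p$, every minimizer of $L(v)+6\mu\|\beta^{(0)}+v\|_1$ has $\|v\|_2<R$.*

With $v=\beta-\beta^{(0)}$, both (2.1) and (2.2) have this form, up to scaling and an additive constant. The two theorems below amount to checking (a)–(c).

### 3.2 Known subsets and weights

**Assumption 1.** For $k\ge1$, the density $f_k$ is everywhere positive and has a bounded derivative.

**Assumption 2.** There are constants $\kappa,\xi>0$ with $|F_0(z)-\tau|\ge\kappa|z|$ for $|z|\le\xi$.

**Assumption 3.** For a constant $\phi>0$, the set $\mathcal J_0\cup\mathcal I_1\cup\dots\cup\mathcal I_K$ satisfies $\mathrm{RE}(\phi^2(n_0+n_{\mathcal I}))$ with probability tending to one.

These follow from Assumptions 1, 3 and 4 of Xing et al. (2026). Their sub-Gaussian condition is not used.

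**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that $m\to\infty$, $\Psi_n=O(1)$ and $\Psi_ns\sqrt{\log p/m}\to0$. If $\lambda_{\rm ora}\asymp\rho_{\mathcal I}\sqrt{\log p/m}$, then, with probability tending to one,*
$$\|\hat\beta_{\rm ora}-\beta^{(0)}\|_2^2\le\frac{Cs\log p}{n_0+\mathbb En_{\mathcal I}}.$$

This is their Theorem 4.

### 3.3 Estimated subsets and weights

**Assumption 4.** For $0\le k\le K$, $\|\tilde\beta^{(k)}-\beta^{(k)}\|_1=O_p(\gamma_k)$. Moreover, $\Psi_n\max_k\gamma_k=o(a_n)$ for a positive sequence $a_n\to0$.

**Assumption 5.** There are constants $c_\pi,C_\eta,\phi>0$ with the following properties. For $k\ge1$, we have $\mathbb E|\mathcal I_k|\ge c_\pi n_k$, and at most $C_\eta a_nn_k$ indices $i\in\mathcal J_k$ satisfy $\big||\eta_i|-M_k\big|\le a_n$. With probability tending to one, the set
$$\mathcal I^-=\mathcal J_{0,3}\cup\bigcup_{k\ge1}\{i\in\mathcal J_{k,3}:\ -\tau A+a_n\le r_i\le(1-\tau)A-a_n,\ |\eta_i|\le M_k-a_n\}$$
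satisfies $\mathrm{RE}(\phi^2|\mathcal I^-|)$.

For $t=q+\alpha$, with $q\ge0$ an integer and $0<\alpha\le1$, the Hölder class $\mathcal H^t(B)$ consists of the functions whose derivatives of orders $0,\dots,q$ are bounded by $B$ and whose $q$th derivative is $\alpha$-Hölder with constant $B$.

**Assumption 6.** For $k\ge1$, $f_k\in\mathcal H^t(B)$ with $0<t\le r$. Moreover, $2^{j_k}\asymp(n_k/\log n_k)^{1/(2t+1)}$ and
$$q_k:=2^{2j_k}\Psi_n\gamma_k+(\log n_k/n_k)^{t/(2t+1)}\to0.$$

All three are contained in the hypotheses of Theorem 5 of Xing et al. (2026), namely their Assumptions 5–6 and the conditions of their Lemmas 1, 2, S1 and S2. They take $a_n=(b_n\max_k\gamma_k)^{1/2}\to0$ with $\Psi_n=O(b_n)$.

Xing et al. use $O_p$ to mean that a bound with a fixed constant holds with probability tending to one. Theorem 2 holds in that sense and also in the usual sense of tightness, provided Assumption 4 is read in the same way.

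**Lemma 2.** *Under Assumptions 1 and 6, with probability tending to one as $n_k\to\infty$,*
$$\|\hat f_k-f_k\|_\infty\le C\big\{\Psi_n\|\tilde\beta^{(k)}-\beta^{(k)}\|_1+(\log n_k/n_k)^{t/(2t+1)}\big\}.$$

The proof works with the fitted residuals themselves, which removes the factor $2^{2j_k}$ from the original plug-in term. To state the cross-fitted bound, put
$$\Gamma_n=\sum_{k=1}^K\pi_{M_k}\big[(\Psi_n\gamma_0)\wedge\{M_k+\Psi_n(\gamma_k+h_k)\}+q_k\big].$$

**Theorem 2.** *Let Assumptions 1, 2 and 4–6 hold, and let $\min_kn_k\to\infty$. Take $\lambda=2(\lambda_1+\lambda_2)$ with $\lambda_1\asymp\Psi_n\rho_{\mathcal I}\sqrt{\log p/m}$ and $\lambda_2\asymp\Psi_n\rho_{\mathcal I}\Gamma_n$. If $\Psi_ns\lambda/\rho_{\mathcal I}\to0$, then*
$$\|\hat\beta_{\text{SL-TL}}-\beta^{(0)}\|_2^2=O_p(s\lambda^2/\rho_{\mathcal I}^2).\tag{3.1}$$
*In particular, if either $\Psi_n=O(1)$ or $\gamma_0\gtrsim\sqrt{\log p/m}$, then*
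$$\|\hat\beta_{\text{SL-TL}}-\beta^{(0)}\|_2^2=O_p\Big(\frac{s\log p}{n_0+\mathbb En_{\mathcal I}}+s\Psi_n^2\Gamma_n^2\Big).\tag{3.2}$$
*If $\Psi_n=O(1)$, the $M_k$ are fixed and $q_k=O(\gamma_0)$, the last term may be replaced by $s\big(\sum_k\pi_{M_k}[\gamma_0\wedge(M_k+h_k)]\big)^2$.*

**Remark 1.** This is Theorem 5 of Xing et al. (2026). They print (3.2) without a proviso, but their proof arrives at (3.1) and uses $\Psi_n=O(1)$. Our alternative proviso holds for the usual initial rate $\gamma_0=s\sqrt{\log p/n_0}$. Section S5 shows that (3.2) can fail when both provisos are dropped.

---

# Supplementary Material

Sections S1 and S2 contain the whole proof of the oracle bound. Sections S3 and S4 add what is needed for cross-fitting. Section S5 supports Remark 1 and is not used in any proof.

## S1 Proofs of Lemma 1 and Proposition 1

### S1.1 Proof of Lemma 1

Take the signs independent of the $Z_i$, and replace $Z_i(z)$ by $W\sigma_iz$ for one $i$ at a time. Conditioning on the other summands and absorbing them into $G$ reduces the claim to $n=1$.

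Define numbers $a$ and $z_0$ by the two equations
$$a\pm Wz_0=\max_{v\in V}\{G(v)\pm WX_1^\top v\}.$$
Then $a$ is the right side of the claimed inequality, and $G(v)+W|X_1^\top v-z_0|\le a$ for all $v\in V$. By the Lipschitz property,
$$G(v)+Z_1(X_1^\top v)\le a+Z_1(z_0)\qquad\text{for all }v\in V.$$
The point $z_0$ does not depend on $Z_1$, so the right side has mean $a$. ∎

### S1.2 Proof of Proposition 1

**Step 1.** Let
$$\Delta=\max_{\|v\|_2\le R}\{\mathbb EL(v)-L(v)-\mu\|v\|_1\}.$$
Taking $v=0$ shows that $\Delta\ge0$. The function $z\mapsto w_i\ell(r_i,z)$ and its mean both have slopes in $[-\tau W,(1-\tau)W]$, so their difference is $W$-Lipschitz. With $S=W\sum_{i\in T}\sigma_iX_i$, Lemma 1 gives
$$\mathbb E\Delta\le\mathbb E\max_{\|v\|_2\le R}\{S^\top v-\mu\|v\|_1\}\le R\sum_{j=1}^p\mathbb E(|S_j|-\mu)_+.$$

Put $b=W^2\Psi_n^2|T|$. For every real $\theta$,
$$\mathbb Ee^{\theta S_j}=\prod_{i\in T}\cosh(\theta WX_{ij})\le e^{\theta^2b/2}.$$
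Using $y_+\le e^{\theta y}/\theta$ with $\theta=\mu/b$, we obtain $\mathbb E(|S_j|-\mu)_+\le(2b/\mu)e^{-\mu^2/(2b)}$. Since $\mu^2\ge4b\log p$, Markov's inequality yields
$$\mathbb P(\Delta>\mu R)\le\frac{2pb}{\mu^2}e^{-\mu^2/(2b)}\le\frac1{2p\log p}\le\frac1p.$$

**Step 2.** Suppose that $\Delta\le\mu R$ and that some minimizer has norm at least $R$. Let $v$ be the point with $\|v\|_2=R$ on the segment joining it to $0$. By convexity, the criterion at $v$ is at most its value at $0$. Hence
$$L(v)\le6\mu(\|v_{H_0}\|_1-\|v_{H_0^c}\|_1).$$
Together with (a) and $\Delta\le\mu R\le\mu\|v\|_1$, this gives
$$0\le\sum_{i\in T}\chi(X_i^\top v)\le L(v)+3\mu\|v\|_1\le9\mu\|v_{H_0}\|_1-3\mu\|v_{H_0^c}\|_1.\tag{S1.1}$$
Thus $\|v_{H_0^c}\|_1\le3\|v_{H_0}\|_1$. In particular $|X_i^\top v|\le4\Psi_n\sqrt sR\le\xi_0$, so $\chi(X_i^\top v)=\kappa_0(X_i^\top v)^2$. Now (b) and (S1.1) give $\kappa_0\nu R^2\le9\mu\sqrt sR$, which contradicts (c). ∎

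## S2 Proof of Theorem 1

The following constants serve for both theorems:
$$\kappa_0=\frac{\kappa\wedge A^{-1}}4,\quad \xi_0=\xi\wedge\tau A\wedge(1-\tau)A,\quad \underline f=\min_{k\ge1}\min_{|u|\le A+\bar M}f_k(u),\quad W=1\vee\frac2{A\underline f}.$$
Assumption 1 gives $\underline f>0$.

If $U$ has distribution function $F$, integrating the derivative of $\ell(U,\cdot)$ shows that $\mathbb E\ell(U,z)=\int_0^z\{F(y)-\tau\}\,dy$. Apply this to $F_0$ and to the uniform law, and write $H(z)=\int\ell(u,z)g_\tau(u)\,du$. For all real $z$,
$$\mathbb E\ell(\varepsilon_i,z)\ge2\chi(z)\quad(i\in\mathcal J_0),\qquad 2\chi(z)\le H(z)\le\frac{z^2}{2A}.\tag{S2.1}$$

Let $T=\mathcal J_0\cup\bigcup_{k\ge1}\{i\in\mathcal J_k:|\eta_i|\le M_k\}$. This set is deterministic and contains every selected observation. A selected source observation has $|\varepsilon_i|\le A+\bar M$, so $0\le w_i\le W$.

For a source index $i\in T$, the error density cancels the denominator of the weight. Therefore
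$$\mathbb Ew_i=1,\qquad \mathbb E\{w_i\ell(r_i,z)\}=H(z).$$
The second identity and (S2.1) give (a). The first gives $|T|=\sum_{i\in T}\mathbb Ew_i\le Wm$, because only selected observations have nonzero weight.

The count $n_0+n_{\mathcal I}$ has mean $m$ and variance at most $m$, so it exceeds $m/2$ with probability tending to one. By Assumption 3, the deterministic set $T$ therefore satisfies (b) with $\nu=\phi^2m/2$ in all large samples.

Finally, take
$$\mu=\frac{N\lambda_{\rm ora}}6\asymp\sqrt{m\log p},\qquad R=\frac{10\mu\sqrt s}{\kappa_0\nu}\asymp\sqrt{\frac{s\log p}m}.$$
The lower bound on $\mu$ in (c) holds because $|T|\le Wm$, $\Psi_n=O(1)$ and the constant in $\lambda_{\rm ora}$ is large. The upper bound on $R$ holds because $\Psi_n\sqrt sR\to0$. Proposition 1 completes the proof. ∎

## S3 Density Estimation

Let $\varphi$ be the $r$-fold convolution of $\mathbf 1_{[0,1)}$. Let $(b_{ll'})_{l,l'\in\mathbb Z}$ be the inverse of the Gram matrix of its integer translates, and set
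$$\mathcal K(u,y)=\sum_{l,l'}b_{ll'}\varphi(y-l)\varphi(u-l').$$
With $J=2^{j_k}$ and $n=n_k/3$, the estimator is
$$\hat f_k(u)=\frac Jn\sum_{i\in\mathcal J_{k,2}}\mathcal K(Ju,J\tilde\varepsilon_i).$$

We use three standard deterministic properties of splines (DeVore and Lorentz, 1993, Chapters 5 and 13; see also Giné and Nickl, 2010, Section 3.2).

- **(P1)** The function $\varphi$ is nonnegative and vanishes outside $[0,r]$. Also $\int\varphi=1$ and $\sum_l\varphi(u-l)=1$.
- **(P2)** There is $\vartheta\in(0,1)$ with $|b_{ll'}|\le C\vartheta^{|l-l'|}$. With (P1), this gives $|\mathcal K(u,y)|\le C\vartheta^{|u-y|}$.
- **(P3)** Every polynomial $P$ of degree less than $r$ satisfies $\int\mathcal K(u,y)P(y)\,dy=P(u)$.

## S4 Proofs of Lemma 2 and Theorem 2

### S4.1 Proof of Lemma 2

Condition on the partition and on $\tilde\beta^{(k)}$. The residuals in $\mathcal J_{k,2}$ are then independent, with densities $f_k(\cdot+X_i^\top(\tilde\beta^{(k)}-\beta^{(k)}))$. The average $\bar f$ of these densities lies in $\mathcal H^t(B)$, and
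$$\|\bar f-f_k\|_\infty\le\|f_k'\|_\infty\Psi_n\|\tilde\beta^{(k)}-\beta^{(k)}\|_1.$$
Subtracting the Taylor polynomial of $\bar f$ at $u$, which has degree $q<r$, and using (P2) and (P3), we get
$$|\mathbb E\hat f_k(u)-\bar f(u)|\le B\int J|\mathcal K(Ju,Jy)|\,|y-u|^t\,dy\le CJ^{-t}.$$

For the random part, put $m_l=\sum_i\mathbb E\varphi(J\tilde\varepsilon_i-l)$ and $S_l=\sum_i\varphi(J\tilde\varepsilon_i-l)-m_l$. By (P1), $0\le\varphi\le1$, $m_l\le nB/J$ and $\sum_lm_l=n$. Let $\theta=\sqrt{J\log n/n}$, which is at most $1$ for large $n$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\pm\theta S_l}\le e^{\theta^2m_l}$. Hence
$$\mathbb E\sum_l\{\cosh(\theta S_l)-1\}\le\sum_l\theta^2m_le^{\theta^2m_l}\le n^{B+1}.$$
By Markov's inequality, the sum on the left is at most $n^{B+2}$ with probability at least $1-1/n$. On that event $\sup_l|S_l|\le C\theta^{-1}\log n$, and (P1) and (P2) give
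$$\|\hat f_k-\mathbb E\hat f_k\|_\infty\le\frac{CJ}n\sup_l|S_l|\le C\theta.$$
Both $\theta$ and $J^{-t}$ have order $(\log n_k/n_k)^{t/(2t+1)}$. ∎

### S4.2 Proof of Theorem 2

Fix $D\ge1$, and let $\mathcal E_D$ be the event that $\|\tilde\beta^{(k)}-\beta^{(k)}\|_1\le D\gamma_k$ for all $k$. All claims below concern sufficiently large samples, and $c,C$ do not depend on $D$. Let $\mathcal G$ be generated by the partition and the data in the first two folds. We apply Proposition 1 conditionally on $\mathcal G$, with
$$T=\mathcal J_{0,3}\cup\bigcup_{k\ge1}\{i\in\mathcal J_{k,3}:|\tilde\eta_i|\le M_k\},\qquad \mu=\frac{N\lambda}{18},\qquad R=C_D\sqrt s\,\lambda,$$
where $C_D$ is a large constant.

**Step 1: the design.** By Assumption 5, at least $(c_\pi-C_\eta a_n)n_k$ indices of source $k$ have $|\eta_i|\le M_k-a_n$. Each belongs to $\mathcal I^-$ with probability at least $(A-2a_n)\underline f/3$. The membership indicators are nonpositively correlated, since the folds are drawn without replacement and the errors are independent. Thus $|\mathcal I^-|$ has mean of order $N$ and variance at most $N$. It follows that $|\mathcal I^-|\ge cN$ with probability tending to one.

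On $\mathcal E_D$ we have $|\tilde\eta_i-\eta_i|\le2D\Psi_n\max_k\gamma_k\le a_n$, so $\mathcal I^-\subseteq T$. Let $\Omega$ be the event that $\mathcal E_D$ occurs, the bounds of Lemma 2 hold, and $T$ satisfies (b) with $\nu=c\phi^2N$. Then
$$\Omega\in\mathcal G,\qquad \mathbb P(\Omega^c)\le\mathbb P(\mathcal E_D^c)+o(1).$$

The count at the start of this step also forces $M_k\ge a_n\ge\Psi_n\gamma_0$. Testing the restricted eigenvalue condition on a coordinate vector in $H_0$ gives $\Psi_n\ge\phi$. Together with $\mathbb E|\mathcal I_k|\ge c_\pi n_k$, these facts yield
$$c_\pi\le\rho_{\mathcal I}\le1,\qquad \Gamma_n=\Psi_n\gamma_0+\sum_{k\ge1}\pi_{M_k}q_k\ge\Psi_n\gamma_0+\frac{c_\pi}N\sum_{k\ge1}n_kq_k,\qquad \lambda\gtrsim\Psi_n\gamma_0.\tag{S4.1}$$

**Step 2: the mean loss.** Work on $\Omega$, and let $i\in T$ belong to source $k$. Put $d_i=X_i^\top(\tilde\beta^{(0)}-\beta^{(0)})$, so that $|d_i|\le D\Psi_n\gamma_0$ and $\tilde\varepsilon_i+\tilde\eta_i=r_i-d_i$. Since $2^{2j_k}\to\infty$, we have $D\Psi_n\gamma_k\le q_k$. Lemma 2 and Assumption 1 therefore give
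$$|\hat f_k(\tilde\varepsilon_i)-f_k(\varepsilon_i)|\le Cq_k\qquad\text{for every value of }\varepsilon_i.$$

If $g_\tau(r_i-d_i)\ne0$, then $|\tilde\varepsilon_i|\le A+\bar M$, and so $\hat f_k(\tilde\varepsilon_i)\ge\underline f/2$ by Lemma 2. Hence $0\le w_i\le W$, and the ratio $f_k(\varepsilon_i)/\hat f_k(\tilde\varepsilon_i)$ is within $Cq_k$ of $1$ wherever $w_i\ne0$. As $|\ell(u,z)|\le|z|$,
$$\begin{aligned}
\mathbb E\{w_i\ell(r_i,z)\mid\mathcal G\}
&\ge\int\ell(u,z)g_\tau(u-d_i)\,du-Cq_k|z|\\
&=H(z-d_i)-H(-d_i)-Cq_k|z|\\
&\ge\chi(z)-d_i^2/A-Cq_k|z|.
\end{aligned}$$
The last line uses (S2.1) and $\chi(z)\le2\chi(z-d_i)+2\kappa_0d_i^2$. Summing, with (S2.1) for the target terms, gives
$$\mathbb E\{L(v)\mid\mathcal G\}\ge\sum_{i\in T}\chi(X_i^\top v)-C\Psi_n\|v\|_1\sum_{k\ge1}n_kq_k-\frac{N(D\Psi_n\gamma_0)^2}A.$$

By (S4.1), the first subtracted term is at most $\mu\|v\|_1/2$ when the constant in $\lambda_2$ is large; this choice does not depend on $D$. The second is at most $\mu R/2$ when $C_D$ is large, because $\mu R\ge C_DN\lambda^2/18$ and $\lambda\gtrsim\Psi_n\gamma_0$. Since $R\le\|v\|_1$ on the sphere $\|v\|_2=R$, condition (a) holds.

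**Step 3: conclusion.** The lower bound on $\mu$ in (c) follows from $|T|\le N$, $m\asymp N$ and the choice of $\lambda_1$. The lower bound on $R$ holds for large $C_D$, and the upper bound follows from $\Psi_ns\lambda\to0$. Proposition 1 thus applies on $\Omega$. The three rotations have the same distribution, so
$$\mathbb P\big(\|\hat\beta_{\text{SL-TL}}-\beta^{(0)}\|_2\ge C_D\sqrt s\,\lambda\big)\le3\,\mathbb P(\mathcal E_D^c)+o(1).$$
With Assumption 4, this proves (3.1) under either meaning of $O_p$.

If $\Psi_n=O(1)$, then (3.2) follows by substituting for $\lambda$. If $\gamma_0\gtrsim\sqrt{\log p/m}$, then $\Gamma_n\ge\phi\gamma_0$ gives $\lambda_1\lesssim\lambda_2$, and (3.2) follows again. Under the conditions of the last assertion, $\Gamma_n=O(\gamma_0)$, while $\sum_k\pi_{M_k}[\gamma_0\wedge(M_k+h_k)]=\gamma_0$ in large samples. ∎

## S5 An Example for Remark 1

Take $K=1$, $\tau=1/2$, $A=M_1=1$, $t=r=2$ and standard normal errors. Let $\beta^{(0)}=\beta^{(1)}=e_1$, the first coordinate vector, and let
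$$n_1=n,\qquad n_0\asymp n/\log n,\qquad \log p\asymp n^{0.9}.$$
Set $X_i=e_1$ for all $i$, except that one target observation has $X_i=(\log n)e_1$.

The penalty sets all other coordinates to zero, so every fit is univariate. With a Gaussian kernel, unit bandwidth and penalty $1/n$, the initial smoothed estimators are root-$n_k$ consistent. We may therefore take $\gamma_k=n^{-0.49}$. Then $\Psi_n=\log n$, $\Gamma_n=O(n^{-0.08})$ and $\lambda\asymp n^{-0.05}\log n$. All hypotheses for (3.1) hold, and the rate in (3.2) is $n^{-0.1}$.

Consider the right derivative of the loss term of (2.2) in the first coordinate, at the value $1-\lambda/2$. By the description of the weights in Step 2 above, on $\Omega$ it has conditional mean at least $-\lambda/2-o(\lambda)$ and conditional variance $O(1/n)$. The penalty has slope $\lambda$ there, so the total slope is positive with probability tending to one.

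By convexity, each of the three fits then has first coordinate at most $1-\lambda/2$. The squared error of their average is at least $\lambda^2/4\asymp n^{-0.1}\log^2n$. Thus (3.1) is attained in this example, while (3.2) fails.
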